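\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{times}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{tlemma}{Lemma}
\renewcommand{\thetlemma}{A.\arabic{tlemma}}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Edata}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Efp}{\mathcal{E}_{\mathrm{fp}}}
\newcommand{\Efn}{\mathcal{E}_{\mathrm{fn}}}
\newcommand{\Dict}{\mathcal{H}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator*{\argmin}{arg\,min}

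\begin{document}
\begin{frontmatter}
\title{Performance measures for multi-label classification\\ with controlled false positives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the choice among multi-label classifiers on a validation sample.
The target is the classifier with the fewest false negatives under an almost sure bound on the conditional expected number of false positives.
The usual approach is to score each candidate separately and to keep the best one.
We determine the minimax rate of this approach over all performance measures, decomposable or not.
With $N$ observations, $M$ candidates including the target, margin exponent $\alpha$, and at most $S\geq2$ relevant labels expected per instance, the rate is
\[
\Big(\frac{\log M}{N}\Big)^{\frac{\alpha}{\alpha+2}\left(\frac{\alpha}{\alpha+1}\right)^{S-2}}\enspace.
\]
Its exponent decays geometrically in $S$, and it is attained by an explicit weighted loss.
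In contrast, comparing the candidates in pairs gives the optimal exponent $\alpha/(\alpha+2)$ for every $S$.
Under a hard margin $\delta$, the two approaches need a number of observations of order $\delta^{-S}$ and $\delta^{-2}$ respectively.
Already with two candidates, every performance measure can require a sample exponential in $S$ where a polynomial one suffices.
No bound depends on the total number of labels.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A multi-label classifier receives an object and returns the labels that it considers relevant.
In tagging and recommendation, the list of possible labels is long and few of them apply to a given object, so a missed label and a spurious label are mistakes of different kinds.
\citet{Chzhen19} accounts for this by minimizing false negatives under a constraint.
If the constraint limits the number of predicted labels, the optimal classifier, or oracle, is the top-$K$ rule.
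If it limits the expected number of false positives given the features, the oracle takes labels in decreasing order of probability until this budget is exhausted.
That work analyzes plug-in estimators of both oracles.
Almost sure constraints of this kind are surveyed, for multi-class problems, by \citet{CDHL21}, while \citet{Fisch22} control false positives on average over the features.

In practice one has several classifiers, and possibly nothing but their predictions.
They are ranked on a validation sample by a performance measure, such as the Hamming loss or an $\mathrm{F}_1$-score; see \citet{Koyejo15} for a large family of measures and their Bayes rules.
For the top-$K$ oracle the appropriate measure is precision at $K$, and the usual analysis of empirical risk minimization applies \citep{Tsybakov04,MassartNedelec06}.
We ask the same question for the second oracle: \emph{which performance measure is best at recognizing it, and how many observations does this measure need?}

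The closest earlier results belong to the theory of elicitation, which asks whether a target minimizes some expected loss.
\citet{LambertShoham09} characterize the finite-valued targets that do.
\citet{BrehmerGneiting21} and \citet{Fissler21} show that another constrained optimum, the shortest prediction interval, does not.
One remedy is to report more than a single set, for instance a nested family as in \citet{Bach25}.
Another is to compare vector-valued scores lexicographically \citep{FisslerHoga24}.
These impossibility results concern a fixed loss in the population.
They leave open that a measure which is tuned to the sample size, or which is not an average of losses, works as well as any other method.
We are not aware of an earlier determination of the best rate that performance measures can attain for a non-elicitable target.

A different way to select is to compare candidates two at a time.
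This idea is classical in density estimation \citep{Birge83,DevroyeLugosi01}, and we use it in the min-max form of \citet{BBS17}.

We find the minimax rates of both approaches, under sparsity and margin assumptions of the type used by \citet{Chzhen19} and without any regularity of the regression function.
The main result is the rate of the best performance measure.
Each additional relevant label beyond the second multiplies its exponent by $\alpha/(\alpha+1)$, where $\alpha$ is the margin exponent.
For instance, if $\alpha=1$, pairwise comparisons converge at the rate $N^{-1/3}$.
The best performance measure converges at the rate $N^{-1/6}$ with three relevant labels per instance, and $N^{-1/24}$ with five.
The lower bound covers every function of the features, the labels and the predictions of one candidate on the sample.
The upper bound is attained by a weighted count of false positives, so non-decomposable measures bring no improvement.

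Section~\ref{sec:notation} sets up the problem.
Section~\ref{sec:pairwise} treats pairwise comparisons, which provide the benchmark, and Section~\ref{sec:measures} treats performance measures.
The scope of the results is discussed in Section~\ref{sec:discussion}.
Proofs are deferred to the Appendix.

\section{Framework and notation}
\label{sec:notation}

We write $[k]=\{1,\ldots,k\}$, and $a\wedge b$, $a\vee b$, $a_+$ for the minimum, the maximum and the positive part.
Throughout, $\beta\geq1$ and $S\geq2$ are integers, and
\[
m=\beta+S\enspace,\qquad n=S-1\enspace,\qquad L>m\enspace.
\]
Let $(X,Y)\sim\Prob$ take values in $\mathbb{R}^D\times\{0,1\}^L$, let $\Prob_X$ be the law of $X$, and let $\eta^l(x)=\Prob(Y^l=1\,|\,X=x)$.
A classifier is a measurable map $f$ from $\mathbb{R}^D$ to the subsets of $[L]$.
For $A\subset[L]$ and $y\in[0,1]^L$ we set
\[
\TP(A,y)=\sum_{l\in A}y^l\enspace,\qquad \FP(A,y)=\sum_{l\in A}(1-y^l)\enspace.
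\]
The problem of \citet{Chzhen19} is to minimize the false negative risk $\mathcal{R}(f)=\frac1L\sum_l\Prob\{l\notin f(X),Y^l=1\}$ subject to $\FP(f(X),\eta(X))\leq\beta$ almost surely.
Let $\sigma=\sigma(x)$ order the labels so that $\eta^{\sigma_1}(x)\geq\ldots\geq\eta^{\sigma_L}(x)$, with ties broken by index, and put
\[
Q_k(x)=\sum_{l=1}^k\big(1-\eta^{\sigma_l}(x)\big)\enspace,\qquad K(x)=\max\{k:Q_k(x)\leq\beta\}\enspace.
\]
Since $Q_k(x)$ is the least value of $\FP(A,\eta(x))$ over $|A|=k$, a set within the budget has at most $K(x)$ elements.
Hence the problem is solved by the oracle $f^*(x)=\{\sigma_1,\ldots,\sigma_{K(x)}\}$ \citep[Lemma~4.2]{Chzhen19}.

\begin{assumption}[Sparsity]
\label{ass:sparsity}
Almost surely, $\sum_{l=1}^L\eta^l(X)\leq S$.
\end{assumption}

Then $k-S\leq Q_k\leq k$, so that $\beta\leq K\leq m$.
The stability of the oracle at $x$ is measured by the margin
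\[
\Delta(x)=\min\big\{\beta-Q_K(x),\ Q_{K+1}(x)-\beta,\ \eta^{\sigma_K}(x)-\eta^{\sigma_{K+1}}(x)\big\}\enspace,\qquad K=K(x)\enspace.
\]
Fix $\alpha\in(0,\infty]$ and $0<\delta\leq1/(64m^2)$.

\begin{assumption}[Margin]
\label{ass:margin}
For all $u\in(0,1]$, we have $\Prob_X\{\Delta(X)<\delta u^{1/\alpha}\}\leq u$.
\end{assumption}

For $\alpha<\infty$ this is the usual condition $\Prob_X\{\Delta(X)\leq t\}\leq Ct^\alpha$, with $C=\delta^{-\alpha}$.
For $\alpha=\infty$ it is the hard margin condition $\Delta(X)\geq\delta$.
It plays the role of the local and global margin assumptions of \citet{Chzhen19}.
Under both assumptions $Q_K<\beta$ almost surely, and therefore $K\leq\beta+n$.

A classifier can fail by exceeding the budget or by missing labels.
Its error is $\Err(f)=\Efp(f)+\Efn(f)$, where
\begin{align*}
\Efp(f)&=\Prob_X\{\FP(f(X),\eta(X))>\beta\}\enspace,\\
\Efn(f)&=\Exp\big(\TP(f^*(X),\eta(X))-\TP(f(X),\eta(X))\big)_+\enspace.
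\end{align*}
Thus $\Err(f)=0$ exactly when $f$ solves the constrained problem.
Moreover, $\mathcal{R}(f)-\mathcal{R}(f^*)\leq\Efn(f)/L$ and $\Err(f)\leq m\,\Prob_X\{f\neq f^*\}$.

A \emph{dictionary} $\Dict$ is a finite set of classifiers which predict at most $m$ labels; a larger prediction always exceeds the budget.
We observe independent copies $(X_i,Y_i)_{i\in[N]}$ of $(X,Y)$ and must select an element of $\Dict$.
The expectation over the sample and any auxiliary randomness is denoted by $\Edata$.
For $M\geq2$, let $\mathcal{I}$ be the set of pairs $(\Prob,\Dict)$ such that $\Prob$ satisfies Assumptions~\ref{ass:sparsity} and~\ref{ass:margin}, $|\Dict|\leq M$ and $f^*\in\Dict$.

All our rates belong to one sequence:
\begin{align}
\label{eq:rates}
r_0=1\wedge\Big(\frac{\log M}{N\delta^2}\Big)^{\frac{\alpha}{\alpha+2}}\enspace,\qquad r_{k+1}=\psi(r_k)\enspace,\qquad\psi(u)=1\wedge\Big(\frac u\delta\Big)^{\frac{\alpha}{\alpha+1}}\enspace.
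\end{align}
For $\alpha=\infty$ both exponents are equal to one.

\section{Selection by pairwise comparisons}
\label{sec:pairwise}

The constraint involves the unknown function $\eta$ at every point.
Nevertheless, two predictions can be compared without estimating it.
If their sizes differ, we check whether the larger one respects the budget, and otherwise we count their mistakes.
Formally, the advantage of $A$ over $B$ is
\[
s(A,B,y)=\begin{cases}
\beta-\FP(A,y)&\text{if }|A|>|B|\enspace,\\
\FP(B,y)-\beta&\text{if }|A|<|B|\enspace,\\
\FP(B,y)-\FP(A,y)&\text{if }|A|=|B|\enspace.
\end{cases}
\]
It is antisymmetric in $(A,B)$ and affine in $y$.

\begin{lemma}[The oracle wins every comparison]
\label{lem:duel}
If $B\neq f^*(x)$, then $s(f^*(x),B,\eta(x))\geq\Delta(x)$.
\end{lemma}

We therefore select the candidate whose worst defeat is the smallest:
\[
\hat f\in\argmin_{f\in\Dict}\max_{g\in\Dict}\hat s(g,f)\enspace,\qquad \hat s(g,f)=\frac1N\sum_{i=1}^Ns\big(g(X_i),f(X_i),Y_i\big)\enspace.
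\]
This rule uses no parameter other than $\beta$.
To cover dictionaries that do not contain the oracle, let $\reg(f)=\Exp\max_{|B|\leq m}s(B,f(X),\eta(X))$.
This quantity is non-negative and $\reg(f^*)=0$.

\begin{theorem}
\label{thm:pairwise}
Under Assumptions~\ref{ass:sparsity} and~\ref{ass:margin}, for every dictionary with $|\Dict|\leq M$,
\begin{align}
\label{eq:oracle_inequality}
\Edata\,\Prob_X\{\hat f\neq f^*\}\leq26m^2\Big(r_0\vee\min_{f\in\Dict}\psi(\reg(f))\Big)\enspace.
\end{align}
Moreover, with the infimum taken over all rules $\tilde f$ based on $\Dict$ and the sample,
\[
\frac{r_0}{4096m^2}\leq\inf_{\tilde f}\sup_{\mathcal{I}}\Edata\,\Err(\tilde f)\leq\sup_{\mathcal{I}}\Edata\,\Err(\hat f)\leq26m^3r_0\enspace.
\]
\end{theorem}

Hence the minimax rate of selection is $r_0$, and the sparsity enters only through polynomial factors.

\begin{remark}
Let $\alpha<\infty$, and let $f\in\Dict$ be the plug-in rule of an estimate $\hat\eta$ built on other data, with values in $[0,1]^L$, $\sum_l\hat\eta^l\leq S$ and $\sup_x\|\hat\eta(x)-\eta(x)\|_\infty\leq h$.
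By Lemma~\ref{lem:duel} applied to $\hat\eta$, the integrand of $\reg(f)$ is at most $2mh$.
It vanishes where $f=f^*$ and is at least $\Delta$ elsewhere.
Thus $\reg(f)\leq2mh\,\Prob_X\{\Delta\leq2mh\}$ and $\psi(\reg(f))\leq(2mh/\delta)^\alpha$.
So $\hat f$ retains the rate $h^\alpha$ of the best plug-in candidate, as long as this rate is slower than $r_0$.
\end{remark}

\section{Selection by a performance measure}
\label{sec:measures}

We now require each candidate to be scored on its own.

\begin{definition}[Performance measure]
A performance measure is a real measurable function $T$ of $N$ triples, each made of a feature vector, a set of labels and a label vector.
It gives to $f$ the score $T(f)=T\big((X_i,f(X_i),Y_i)_{i\in[N]}\big)$.
We denote by $\hat f_T$ a maximizer of this score over $\Dict$, chosen uniformly at random in case of ties.
\end{definition}

\begin{remark}
The definition includes all empirical risks, micro- and macro-averaged scores, penalties for exceeding the budget on subgroups, and scores that fit a model to the validation sample.
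A measure may depend on $N,M,L,\alpha,\delta,\beta,S$.
It may not depend on the competing candidates.
\end{remark}

The measure that turns out to be optimal rewards the unused budget, with a weight that grows rapidly with the size of the prediction.
Define
\begin{align}
\label{eq:scales}
u_0=r_{S-2}\enspace,\qquad t_j=\delta u_j^{1/\alpha}\enspace,\qquad u_{j+1}=t_ju_j\enspace,\qquad w_j=\frac{(2\beta)^j}{u_j}\enspace.
\end{align}
The \emph{level} of a set $A$ is $\lev(A)=n\wedge(|A|-\beta)_+$, and
\[
T^\circ(f)=\frac1N\sum_{i=1}^NG(f(X_i),Y_i)\enspace,\qquad G(A,y)=w_{\lev(A)}\big((|A|\wedge\beta)-\FP(A,y)\big)\enspace.
\]

\begin{theorem}
\label{thm:main}
With the infimum taken over all performance measures,
\[
\frac{r_{S-2}}{32\,(64m^2)^S}\leq\inf_T\sup_{\mathcal{I}}\Edata\,\Err(\hat f_T)\leq\sup_{\mathcal{I}}\Edata\,\Err(\hat f_{T^\circ})\leq31m^3(2\beta)^S\,r_{S-2}\enspace.
\]
The lower bound also holds with $\Efp$ in place of $\Err$.
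\end{theorem}

The constants depend only on $\beta$ and $S$, so the rate is sharp in $N$, $M$, $\alpha$ and $\delta$ simultaneously.
For $\log M\leq N$, Theorems~\ref{thm:pairwise} and~\ref{thm:main} give the following orders.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{l|c|c}
&\alpha<\infty,\ \delta\text{ fixed}&\alpha=\infty\\\hline
\text{pairwise comparisons}&\big(\frac{\log M}{N}\big)^{\frac{\alpha}{\alpha+2}}&1\wedge\frac{\log M}{N\delta^2}\\
\text{best performance measure}&\big(\frac{\log M}{N}\big)^{\frac{\alpha}{\alpha+2}\left(\frac{\alpha}{\alpha+1}\right)^{S-2}}&1\wedge\frac{\log M}{N\delta^S}
\end{array}
\]
Performance measures are therefore rate optimal if and only if $S=2$.
The lower bound is derived from the next statement.

\begin{proposition}[Impostors]
\label{prop:impostor}
Let $d\geq1$ be an integer, and let $p_0\geq\ldots\geq p_n>0$ satisfy
\[
p_0+\ldots+p_{n-1}\leq1\enspace,\qquad Np_n^2\leq d\,p_{n-1}\enspace.
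\]
For every performance measure $T$ there are a distribution satisfying Assumption~\ref{ass:sparsity} and a dictionary of $2^d$ classifiers containing $f^*$, such that:
\begin{enumerate}
\item[(i)] the feature space is divided into regions $j=0,\ldots,n-1$ of probabilities $p_j$, on which $\Delta=p_{j+1}/(64m^2p_j)$, and a remainder on which $\Delta=1/(2\beta)$;
\item[(ii)] $\Edata\,\Efp(\hat f_T)\geq p_0/16$ and $\Edata\,\Efn(\hat f_T)\geq p_0/(128m)$.
\end{enumerate}
\end{proposition}

We describe the idea for $\beta=1$ and $S=3$.
Consider the cycle of predictions
\[
\{1\}\to\{1,2\}\to\{1,2,3\}\to\{1,3\}\to\{1\}\enspace.
\]
On some instances where only label $3$ is relevant, let $f$ predict a uniformly chosen set of this cycle and let $g$ predict the next one.
On equally many instances where only label $2$ is relevant, do the same with the reversed cycle.
Add many instances on which $f$ and $g$ predict two adjacent sets in random order, with labels chosen so that the larger set costs $\beta$ on average.
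By construction, $(f(X),Y)$ and $(g(X),Y)$ have the same law.

The two classifiers are not equally good, however.
Consider the instances where one predicts $\{1\}$ and the other $\{1,2\}$.
The cycles make label $2$ slightly more likely when $f$ is the one that proposes it.
On these instances $f$ is the oracle, and $g$ is always wrong.
The cycles also affect the instances where $\{1,2,3\}$ is predicted, but there they only exchange labels $2$ and $3$, which does not change the cost of this set.
An arbitrarily small perturbation then makes $f$ the oracle everywhere.

For larger $S$, this last perturbation is itself supplied by cycles one level higher, on rarer instances.
It can be passed upwards $S-2$ times before the sparsity assumption stops it, and each passage accounts for one application of $\psi$.
Using cycles to rule out a potential goes back to the cyclic monotonicity criterion of \citet{Rochet87}.
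Here the cycles form a symmetry of the whole sample, which is why the argument applies to arbitrary measures.

\begin{corollary}[Two candidates]
\label{cor:exponential}
Let $M=2$, $\alpha=\infty$ and $\delta=1/(128m^2)$.
If $N\leq2^{S+1}$, every performance measure satisfies $\sup_{\mathcal{I}}\Edata\,\Efp(\hat f_T)\geq1/32$.
In contrast, $\sup_{\mathcal{I}}\Edata\,\Efp(\hat f)\leq Cm^6/N$ for all $N$ and an absolute constant $C$.
\end{corollary}

The construction also shows that the oracle is not a Bayes classifier.

\begin{corollary}[No loss function]
\label{cor:loss}
Let $S\geq3$.
There is no real function $\ell(A,y)$ such that $f^*(x)$ is the unique minimizer of $A\mapsto\Exp[\ell(A,Y)\,|\,X=x]$ whenever $\sum_l\eta^l(x)\leq S$ and $\Delta(x)>0$.
\end{corollary}

\section{Discussions and conclusions}
\label{sec:discussion}

The proof of the lower bound uses only that scores are totally ordered.
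It applies verbatim to vector scores in the lexicographic order, so the remedy of \citet{FisslerHoga24} cannot improve the rate in this problem.
Nor is the separation caused by counting small and large violations of the budget equally.
In the proof, the violations at level $0$ have size $t_0$.
Hence the mean overshoot $\Exp(\FP(\hat f_T(X),\eta(X))-\beta)_+$ is at least of order $u_0t_0$, which equals $r_{S-3}$ for $S\geq3$ and large $N$.
The mean overshoot of $\hat f$ is $O(r_0)$, which is of smaller order as soon as $S\geq4$.

It does matter that candidates report sets.
Suppose that they report ordered lists $(l_1,\ldots,l_k)$, and consider the gain $\sum_{j\leq k}\big(\beta-\FP(\{l_1,\ldots,l_j\},y)\big)$.
Its $j$th term has conditional mean at most $(\beta-Q_j(x))_+$, and the list $(\sigma_1,\ldots,\sigma_K)$ attains the sum of these bounds over all $j$.
Thus the oracle becomes a Bayes classifier once its labels are ranked, although neither the risk nor the constraint depends on the ranking.

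When only predicted sets are available, control over false positives should be evaluated by pairwise comparisons.
Two questions remain open.
The constants in Theorem~\ref{thm:main} differ by a factor $m^{O(S)}$, and we do not know their correct order.
Also, $T^\circ$ depends on $\alpha$ and $\delta$, and we do not know whether a single measure attains $r_{S-2}$ for all their values.

\begin{thebibliography}{99}

\bibitem[Bach(2025)]{Bach25}
Bach, F., 2025. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142.

\bibitem[Baraud et~al.(2017)]{BBS17}
Baraud, Y., Birg\'e, L., Sart, M., 2017. A new method for estimation and model selection: $\rho$-estimation. Invent. Math. 207, 425--517.

\bibitem[Birg\'e(1983)]{Birge83}
Birg\'e, L., 1983. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181--237.

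\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

\bibitem[Brehmer and Gneiting(2021)]{BrehmerGneiting21}
Brehmer, J., Gneiting, T., 2021. Scoring interval forecasts: equal-tailed, shortest, and modal interval. Bernoulli 27, 1993--2010.

\bibitem[Chzhen(2019)]{Chzhen19}
Chzhen, E., 2019. Classification of sparse binary vectors. arXiv:1903.11867.

\bibitem[Chzhen et~al.(2021)]{CDHL21}
Chzhen, E., Denis, C., Hebiri, M., Lorieul, T., 2021. Set-valued classification -- overview via a unified framework. arXiv:2102.12318.

\bibitem[Devroye and Lugosi(2001)]{DevroyeLugosi01}
Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer.

\bibitem[Fisch et~al.(2022)]{Fisch22}
Fisch, A., Schuster, T., Jaakkola, T., Barzilay, R., 2022. Conformal prediction sets with limited false positives. In: ICML. arXiv:2202.07650.

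\bibitem[Fissler et~al.(2021)]{Fissler21}
Fissler, T., Frongillo, R., Hlavinov\'a, J., Rudloff, B., 2021. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. Electron. J. Stat. 15. arXiv:1910.07912.

\bibitem[Fissler and Hoga(2024)]{FisslerHoga24}
Fissler, T., Hoga, Y., 2024. Backtesting systemic risk forecasts using multi-objective elicitability. J. Bus. Econom. Statist. 42. arXiv:2104.10673.

\bibitem[Koyejo et~al.(2015)]{Koyejo15}
Koyejo, O., Natarajan, N., Ravikumar, P., Dhillon, I., 2015. Consistent multilabel classification. In: NIPS.

\bibitem[Lambert and Shoham(2009)]{LambertShoham09}
Lambert, N., Shoham, Y., 2009. Eliciting truthful answers to multiple-choice questions. In: ACM Conference on Electronic Commerce.

\bibitem[Massart and N\'ed\'elec(2006)]{MassartNedelec06}
Massart, P., N\'ed\'elec, \'E., 2006. Risk bounds for statistical learning. Ann. Statist. 34, 2326--2366.

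\bibitem[Rochet(1987)]{Rochet87}
Rochet, J.-C., 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econom. 16, 191--200.

\bibitem[Tsybakov(2004)]{Tsybakov04}
Tsybakov, A., 2004. Optimal aggregation of classifiers in statistical learning. Ann. Statist. 32, 135--166.

\bibitem[Tsybakov(2009)]{Tsybakov09}
Tsybakov, A., 2009. Introduction to Nonparametric Estimation. Springer.

\end{thebibliography}

\appendix
\section*{Technical lemmas}

We use the standard inequalities $\mathrm{KL}\leq\chi^2$ and $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}$ \citep[Chapter~2]{Tsybakov09}, and the fact that $m\geq3$.
Assumption~\ref{ass:margin} implies, for every measurable set $E$ and every $u\in(0,1]$,
\begin{align}
\label{eq:margin}
\Exp[\Delta(X)\ind{E}(X)]\geq\delta u^{1/\alpha}\big(\Prob_X(E)-u\big)\enspace.
\end{align}
In both lower bounds, the \emph{neutral law} of $Y$ has independent coordinates, with mean $1/(2\beta)$ on $[\beta]$ and $0$ elsewhere.
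It satisfies the sparsity assumption, its oracle is $[\beta]$, and its margin is $1/(2\beta)\geq\delta$.

\begin{tlemma}
\label{lem:bernstein}
Let $(Z_f)$ be at most $M$ functions of $(X,Y)$ with $|Z_f|\leq b$, where $b>0$, and let $\bar Z_f$ be their sample means.
There is a random variable $\xi\geq0$ with $\Edata\xi\leq3\log M/N$ such that, for all $f$,
\[
\Exp Z_f-\bar Z_f\leq\sqrt{2\xi\,\Exp Z_f^2}+b\xi\enspace.
\]
\end{tlemma}
\begin{proof}
By Bernstein's inequality \citep[Theorem~2.10]{BLM13}, for each $f$ and $z>0$ the display holds with $\xi=z/N$ with probability at least $1-e^{-z}$.
Let $\xi$ be the least non-negative number for which it holds for all $f$.
By the union bound, $N\xi>\log M+z$ has probability at most $e^{-z}$.
Hence $N\Edata\xi\leq\log M+1\leq3\log M$.
\end{proof}

\begin{tlemma}
\label{lem:scales}
The sequence in Eq.~\eqref{eq:scales} satisfies $u_n^2/u_{n-1}\leq\log M/N$.
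If $u_0<1$, then $u_{j+1}^2/u_j\geq\log M/N$ for all $j<n$.
\end{tlemma}
\begin{proof}
We have $u_0=r_{n-1}$, and $u\leq\psi(r)$ implies $\delta u^{1+1/\alpha}\leq r$.
By induction, $u_j\leq r_{n-1-j}$ for $j<n$.
Thus
\[
u_n^2/u_{n-1}=\delta^2u_{n-1}^{1+2/\alpha}\leq\delta^2r_0^{1+2/\alpha}\leq\log M/N\enspace.
\]
If $u_0<1$, then $r_0,\ldots,r_{n-1}<1$ because $\psi(1)=1$.
No truncation occurs in Eq.~\eqref{eq:rates}, and all the above inequalities are equalities.
Finally, $u_{j+1}^2/u_j=\delta^2u_j^{1+2/\alpha}$ decreases with $j$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:pairwise}}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
If $|B|<K$, the advantage equals $\beta-Q_K$.
If $|B|>K$, it is at least $Q_{|B|}-\beta\geq Q_{K+1}-\beta$.
If $|B|=K$, match the labels of $f^*(x)\setminus B$ with those of $B\setminus f^*(x)$.
There is at least one pair, and each contributes at least $\eta^{\sigma_K}-\eta^{\sigma_{K+1}}$.
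\end{proof}

\begin{proof}[Upper bound]
Fix $f_0\in\Dict$ and let $u=r_0\vee\psi(\reg(f_0))$.
We may assume $u<1$.
With $t=\delta u^{1/\alpha}\leq1$, this gives
\begin{align}
\label{eq:choice_u}
\reg(f_0)\leq tu\enspace,\qquad\log M/N\leq t^2u\enspace.
\end{align}
Let $\rho(x)=\max_{|B|\leq m}s(B,f_0(x),\eta(x))\geq0$, so that $\Exp\rho(X)=\reg(f_0)$.
By Lemma~\ref{lem:duel}, $\rho\geq\Delta$ on $\{f_0\neq f^*\}$.
Eqs.~\eqref{eq:margin} and~\eqref{eq:choice_u} then give $\Prob_X\{f_0\neq f^*\}\leq2u$.
Moreover, for every $g\in\Dict$,
\[
s(f_0(x),g(x),\eta(x))\geq\Delta(x)\ind{\{g(x)\neq f_0(x)\}}-2\rho(x)\enspace.
\]
Indeed, this follows from Lemma~\ref{lem:duel} if $f_0(x)=f^*(x)$, and otherwise the left-hand side is at least $-\rho(x)\geq\Delta(x)-2\rho(x)$.

Let $\pi_g=\Prob_X\{g\neq f_0\}$ and $Z_g=s(f_0(X),g(X),Y)$.
Since $s$ is affine in $y$, we obtain $\Exp Z_g\geq t\pi_g-3tu$.
Also $|Z_g|\leq m$ and $\Exp Z_g^2\leq m^2\pi_g$.
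Lemma~\ref{lem:bernstein} and the inequality $m\sqrt{2\xi\pi_g}\leq t\pi_g/2+m^2\xi/t$ give
\[
\hat s(f_0,g)\geq\frac{t\pi_g}{2}-R\quad\text{for all }g\in\Dict\enspace,\qquad\text{where }R=3tu+\frac{2m^2\xi}{t}\enspace.
\]
By antisymmetry, $\max_g\hat s(g,f_0)\leq R$.
The definition of $\hat f$ then yields $\hat s(f_0,\hat f)\leq R$, whence $\pi_{\hat f}\leq4R/t$.
Using Eq.~\eqref{eq:choice_u} again,
\[
\Edata\,\Prob_X\{\hat f\neq f^*\}\leq2u+12u+\frac{8m^2\Edata\xi}{t^2}\leq(14+24m^2)u\leq26m^2u\enspace.
\]
This proves Eq.~\eqref{eq:oracle_inequality}.
The bound on $\Err(\hat f)$ follows from $\Err(f)\leq m\Prob_X\{f\neq f^*\}$.
\end{proof}

\begin{proof}[Lower bound]
We use Assouad's method.
Let $d=\lfloor\log_2M\rfloor$, so that $\log M\leq2d$, and let $\kappa=1/(4m)$, $p=r_0/(256m)$, $t=\delta r_0^{1/\alpha}\leq\kappa/2$.
The feature takes values $x_1,\ldots,x_d$ with probability $p/d$ each, and one further value at which $Y$ has the neutral law.
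For $\omega\in\{-1,1\}^d$, the labels at $x_i$ are independent, with mean $(1-\kappa)/\beta\geq3\kappa$ on $[\beta]$, mean $\kappa+\omega_it$ for label $\beta+1$, and mean $0$ elsewhere.

At $x_i$ we have $Q_{\beta+1}=\beta-\omega_it$ and $\Delta=t$.
Assumption~\ref{ass:sparsity} clearly holds.
Assumption~\ref{ass:margin} holds since $t<\delta u^{1/\alpha}$ forces $u>r_0\geq p$.
Let $\Dict$ consist of the $2^d$ oracles.
If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is at most
\[
\frac{Np}{d}\cdot\frac{(2t)^2}{\kappa/4}=\frac{Nr_0t^2}{4d}\leq\frac{\log M}{4d}\leq\frac12\enspace,
\]
so their total variation distance is at most $1/2$.
A prediction at $x_i$ with more than $\beta$ labels exceeds the budget if $\omega_i=-1$.
A prediction with at most $\beta$ labels loses at least $\kappa$ true positives if $\omega_i=1$.
For uniform $\omega$, one of these two events has thus occurred with probability at least $1/4$.
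Summing over $i$, the average error is at least $p\kappa/4=r_0/(4096m^2)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:impostor}}

Let $\Omega=[\beta+n]$, and write $A+v$ for $A\cup\{v\}$.
For $0\leq j<n$, an \emph{edge} of level $j$ is a pair $(A,v)$ with $[\beta]\subset A\subset\Omega$, $|A|=\beta+j$ and $v\in\Omega\setminus A$.
It has two \emph{arcs}: the upward arc $(A,A+v)$ and the downward arc $(A+v,A)$.
We attach a law of $Y$ to each arc.
Put
\[
\kappa=\frac1{4m}\enspace,\quad\theta=\frac1{32m^2}\enspace,\quad a_j=\theta\,\frac{p_{j+1}}{p_j}\enspace,\quad b_j=\theta\ind{\{j\geq1\}}\enspace,\quad c_j=1-a_j-b_j\enspace,
\]
and define $z_j$ by
\begin{align}
\label{eq:zj}
c_j\big((\beta+j)z_j+\kappa\big)+b_j+\frac{a_j}{2}=j+1\enspace.
\end{align}
We have $c_j(j+1)\leq j+1-b_j-a_j/2$, as well as $1/c_j\leq1+4\theta$ and $4\theta m=\kappa/2$.
Therefore $j+1\leq(\beta+j)z_j+\kappa\leq j+1+\kappa/2$.
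As $j+1\leq\beta+j\leq m$, it follows that
\begin{align}
\label{eq:z_range}
z_j\geq\frac{1-\kappa}{m}\geq3\kappa\enspace,\qquad1-z_j\geq\frac{\kappa}{2m}=4\theta\enspace.
\end{align}
Let $e_l$ be the $l$th basis vector of $\mathbb{R}^L$.
Let $\nu_{A,v}$ be the law of $\zeta\sum_{l\in A}e_l+\zeta'e_v$, where $\zeta,\zeta'$ are independent Bernoulli variables with means $z_j$ and $\kappa$.
Let $\lambda_B$ be the uniform law on $\{e_l:l\in B\}$, with $\lambda_\emptyset$ the point mass at $0$.
The laws attached to the upward and downward arcs of $(A,v)$ are
\begin{align*}
\mu^\uparrow_{A,v}&=c_j\,\nu_{A,v}+a_j\,\lambda_{\Omega\setminus(A+v)}+b_j\,\lambda_{\{v\}}\enspace,\\
\mu^\downarrow_{A,v}&=c_j\,\nu_{A,v}+a_j\,\lambda_{\{v\}}+b_j\,\lambda_{A\setminus[\beta]}\enspace.
\end{align*}

\begin{tlemma}
\label{lem:arcs}
Suppose that, given $X=x$, the vector $Y$ has the law attached to an arc $(W_0,W_1)$ of level $j$.
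Then $\sum_l\eta^l(x)\leq S$, $f^*(x)=W_0$ and $\Delta(x)=a_j/2$.
If the arc is upward, $W_1$ exceeds the budget by $a_j/2$.
If it is downward, $W_1$ loses at least $\kappa/2$ true positives.
\end{tlemma}
\begin{proof}
Each coordinate of $\eta(x)$ is within $2\theta\leq\kappa/12$ of the corresponding mean under $\nu_{A,v}$.
By Eq.~\eqref{eq:z_range}, the labels of $A$ come first, then $v$, then the others, with gaps of at least $\kappa/2$ on both sides of $v$.
Also $1-\eta^l(x)\geq3/4$ for $l\notin A$.

On the upward arc, Eq.~\eqref{eq:zj} gives $\TP(A+v,\eta(x))=j+1-a_j/2$.
Hence $Q_{|A|+1}=\beta+a_j/2$ and $Q_{|A|}\leq\beta-1/2$.
On the downward arc it gives $\TP(A+v,\eta(x))=j+1+a_j/2$.
Hence $Q_{|A|+1}=\beta-a_j/2$ and $Q_{|A|+2}\geq\beta+1/2$.
In both cases $\sum_l\eta^l(x)\leq j+1+a_j/2\leq S$.
All the claims follow, since $a_j\leq\kappa$ and $\eta^v(x)\geq\kappa/2$.
\end{proof}

Let $\Pi$ be the finite measure on triples $(W_0,W_1,Y)$ which spreads the mass $p_j$ uniformly over the arcs of level $j$, for each $j<n$, and draws $Y$ from the attached law.
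At level $n-1$ we have $A+v=\Omega$, so the terms with coefficient $a_{n-1}$ are $\lambda_\emptyset$ and $\lambda_{\{v\}}$.
Let $\bar\Pi$ be obtained from $\Pi$ by replacing both of these terms with $(\lambda_\emptyset+\lambda_{\{v\}})/2$.

This changes each law $\mu$ of level $n-1$ into a law $\bar\mu$ by moving a mass $a_{n-1}/2$ between $0$ and $e_v$.
By Eq.~\eqref{eq:z_range}, both points have $\bar\mu$-mass at least $c_{n-1}(1-z_{n-1})\kappa\geq2\theta\kappa$.
Therefore
\begin{align}
\label{eq:kl}
\mathrm{KL}(\mu,\bar\mu)\leq\frac{2(a_{n-1}/2)^2}{2\theta\kappa}=\frac1{32m}\Big(\frac{p_n}{p_{n-1}}\Big)^2\enspace.
\end{align}

\begin{tlemma}[Cyclic extension]
\label{lem:cyclic}
The measure $\bar\Pi$ is the marginal of a measure on $(W_0,W_1,W_2,W_3,Y)$ which is invariant under the rotation
\[
(W_0,W_1,W_2,W_3,Y)\mapsto(W_1,W_2,W_3,W_0,Y)\enspace.
\]
\end{tlemma}
\begin{proof}
Add the following measures, and average the sum over the four rotations.
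\begin{enumerate}
\item[(a)] For each $j<n$, with mass $c_jp_j$: take a uniform edge $(A,v)$ of level $j$, the sets $(A,A+v,A,A+v)$, and $Y\sim\nu_{A,v}$.
\item[(b)] With mass $a_{n-1}p_{n-1}$: the same at level $n-1$, but with $Y$ uniform on $\{0,e_v\}$.
\item[(c)] For each $j\leq n-2$, with mass $2\theta p_{j+1}$: take a uniform edge $(A,v)$ of level $j$, a uniform $v'\in\Omega\setminus(A+v)$, the sets $(A,A+v,A+v+v',A+v')$, and $Y=e_{v'}$.
\end{enumerate}
The result is invariant, and we compute its marginal.
Under $\bar\Pi$, the upward arcs of level $j$ have total mass $p_j/2$, and so do the downward arcs.
Part (a) gives all the terms with coefficients $c_j$, and part (b) gives those with coefficient $a_{n-1}$.
In part (c), each rotation has mass $\theta p_{j+1}/2=a_jp_j/2=b_{j+1}p_{j+1}/2$.
By symmetry among the labels of $\Omega\setminus[\beta]$, its arc is uniform among those with the same level and direction.
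The four contributions are
\[
\begin{array}{l|l|l|l|l}
(W_0,W_1)&\text{edge}&\text{level}&\text{direction}&\text{law of $Y$ given the arc}\\\hline
(A,\ A+v)&(A,v)&j&\text{upward}&\lambda_{\Omega\setminus(A+v)}\\
(A+v,\ A+v+v')&(A+v,v')&j+1&\text{upward}&\lambda_{\{v'\}}\\
(A+v+v',\ A+v')&(A+v',v)&j+1&\text{downward}&\lambda_{(A+v')\setminus[\beta]}\\
(A+v',\ A)&(A,v')&j&\text{downward}&\lambda_{\{v'\}}
\end{array}
\]
The first and last rows are the two terms with coefficient $a_j$.
The middle rows are the two terms with coefficient $b_{j+1}$.
Since $b_0=0$, every term of $\bar\Pi$ is obtained exactly once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:impostor}]
\emph{The instances.}
Each observation has a type, which is either neutral or a triple $(i,W_0,W_1)$ made of a block $i\in[d]$ and an arc.
On each block, the joint measure of $(W_0,W_1,Y)$ is $\Pi/d$.
The neutral type has the remaining probability, and $Y$ then has the neutral law.

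We hide the types in the features as follows.
Let $\tau$ be a step function on $[0,1)$ which maps the uniform law to the law of the type.
Let $I=12N^2$, and let $X$ be uniform on $[0,1)^D$.
For $U=(U_0,\ldots,U_{I-1})\in[0,1)^I$, the type of $x$ is
\[
\tau\big(Ix^1+U_{\lfloor Ix^1\rfloor}\bmod1\big)\enspace,
\]
and $Y$ is drawn according to the type of $X$.
For every $U$, the type of $X$ has the prescribed law.
For $\omega\in\{0,1\}^d$, let $f_\omega$ predict $W_{\omega_i}$ on the type $(i,W_0,W_1)$ and $[\beta]$ on the neutral type.
These $2^d$ classifiers form the dictionary.

By Lemma~\ref{lem:arcs}, for every $U$ the sparsity assumption and claim (i) hold, the oracle is $f_{(0,\ldots,0)}$, and the arcs of level $0$ give
\[
\Efp(f_\omega)\geq\frac{p_0}{2d}\sum_{i=1}^d\omega_i\enspace,\qquad\Efn(f_\omega)\geq\frac{\kappa}{2}\cdot\frac{p_0}{2d}\sum_{i=1}^d\omega_i\enspace.
\]
Write $\hat f_T=f_{\hat\omega}$, and draw $U$ uniformly.
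We show that $\hat\omega_i=1$ with probability at least $1/8$, for each $i$.
Then $\Edata\sum_i\hat\omega_i\geq d/8$ for some value of $U$, which proves (ii).

\emph{Two changes of law.}
Fix $i$.
The index $\hat\omega$ is determined by the observed features, types and labels and by the tie-breaking, with no further dependence on $U$.
Given features that lie in distinct slabs $\{\lfloor Ix^1\rfloor=k\}$, the types are independent and have the prescribed law.
So we may take the pairs of type and label to be i.i.d.\ and independent of the features, at a cost of $N^2/(2I)=1/24$ in total variation.

Next, replace $\Pi/d$ with $\bar\Pi/d$ on block $i$ only.
By Eq.~\eqref{eq:kl}, the divergence between the laws of the sample is at most
\[
\frac{Np_{n-1}}{d}\cdot\frac1{32m}\Big(\frac{p_n}{p_{n-1}}\Big)^2\leq\frac1{96}\enspace,
\]
so this costs at most $1/12$.
As $1/4-1/24-1/12=1/8$, it suffices to show that $\hat\omega_i=1$ with probability at least $1/4$ under the new law.

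\emph{Symmetry.}
Using Lemma~\ref{lem:cyclic}, extend each observation of block $i$ independently to $(W_0,W_1,W_2,W_3,Y)$.
For $k\in\mathbb{Z}/4\mathbb{Z}$ and $\omega'\in\{0,1\}^{[d]\setminus\{i\}}$, let $T_{k,\omega'}$ be the value of $T$ when each observation of block $i$ receives its prediction $W_k$, and the others receive the predictions prescribed by $\omega'$.
Let $\epsilon_{k,\omega'}$ be independent uniform variables on $[0,1]$.
In the lexicographic order, set
\[
V_k=\max_{\omega'}\,(T_{k,\omega'},\epsilon_{k,\omega'})\enspace.
\]
The scores of the candidates are the $T_{k,\omega'}$ with $k\in\{0,1\}$, and the variables $\epsilon_{k,\omega'}$ break ties uniformly.
Hence $\hat\omega_i=1$ exactly when $V_1>V_0$.

Rotating all the observations of block $i$ at once, together with the index $k$ of the variables $\epsilon_{k,\omega'}$, preserves the joint law and maps $V_k$ to $V_{k+1}$.
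So the four events $\{V_{k+1}>V_k\}$ have the same probability.
The $V_k$ are almost surely distinct, and $V_0>V_1>V_2>V_3>V_0$ is impossible.
At least one of the four events therefore occurs, and $V_1>V_0$ has probability at least $1/4$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Lower bound]
Let $d=\lfloor\log_2M\rfloor$ and $p_j=\frac12(64m^2)^{j-S}u_j$ for $0\leq j\leq n$.
Then $p_{j+1}/p_j=64m^2t_j\leq1$ and $p_j\leq u_j/n\leq1/n$.
By Lemma~\ref{lem:scales},
\[
\frac{Np_n^2}{p_{n-1}}=\frac{Nu_n^2}{2u_{n-1}}\leq\frac{\log M}{2}\leq d\enspace.
\]
Thus Proposition~\ref{prop:impostor} applies, and the margin on region $j$ is $t_j=\delta u_j^{1/\alpha}$.
For $u\in(0,1]$ we get
\[
\Prob_X\{\Delta(X)<\delta u^{1/\alpha}\}\leq\sum_{j<n:\,u_j<u}p_j\leq u\enspace.
\]
So the instance belongs to $\mathcal{I}$, and $\Edata\,\Efp(\hat f_T)\geq p_0/16=r_{S-2}/(32(64m^2)^S)$.
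\end{proof}

\begin{proof}[Upper bound]
As $\Err\leq m$, we may assume $u_0<1$.
The weights increase and satisfy $w_{j+1}t_j=2\beta w_j$.
Set
\[
\Lambda=(2\beta)^S\enspace,\qquad\Gamma=\max_{j<n}\frac{w_{j+1}^2}{w_j}=\max_{j<n}\frac{(2\beta)^{j+2}u_j}{u_{j+1}^2}\enspace.
\]
Then $w_j\leq\Gamma$ for all $j\leq n$, and $\Gamma\leq\Lambda N/\log M$ by Lemma~\ref{lem:scales}.

Fix $f\in\Dict$.
Let $Z_f=G(f^*(X),Y)-G(f(X),Y)$ and $\phi(x)=\Exp[Z_f\,|\,X=x]$.
For $0\leq j\leq n$, let
\[
E_j=\{x:\ f(x)\neq f^*(x),\ \lev(f(x))\vee\lev(f^*(x))=j\}\enspace,\qquad\pi_j=\Prob_X(E_j)\enspace.
\]
We compare the error of $f$ and the first two moments of $Z_f$ with
\[
\Phi(f)=\Exp[\phi\ind{E_0}]+\sum_{j=1}^nw_{j-1}\pi_j\enspace.
\]
Write $A=f^*(x)$, $B=f(x)$ and $\eta=\eta(x)$.
Since $\beta\leq|A|\leq\beta+n$, we have $\lev(A)=|A|-\beta$ and $G(A,\eta)\geq w_{\lev(A)}\Delta$.

\emph{The error.}
On $E_0$ we have $|B|\leq\beta=|A|$, so $B$ respects the budget and
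\begin{align}
\label{eq:level_zero}
\phi=w_0\big(\TP(A,\eta)-\TP(B,\eta)\big)\geq w_0\Delta\enspace.
\end{align}
The inequality follows from Lemma~\ref{lem:duel} if $|B|=\beta$, and from $\eta^{\sigma_K}\geq\Delta$ if $|B|<\beta$.
Each other set $E_j$ contributes at most $m\pi_j$ to the error.
As $w_{j-1}\geq w_0=1/u_0$, we obtain
\begin{align}
\label{eq:error_phi}
\Err(f)\leq mu_0\Phi(f)\enspace.
\end{align}

\emph{The mean.}
Let $x\in E_j$ with $j\geq1$.
There are three cases.
\begin{itemize}
\item If $\lev(A)<j$, then $|B|>|A|$ and $G(B,\eta)\leq-w_j\Delta$, so $\phi\geq w_j\Delta$.
\item If both levels equal $j$, then $|B|\geq|A|$ and $\phi=w_j(\FP(B,\eta)-\FP(A,\eta))\geq w_j\Delta$.
\item If $\lev(B)<j$, then $G(A,\eta)\geq w_j\Delta$ and $G(B,\eta)\leq\beta w_{j-1}$.
\end{itemize}
In every case,
\[
\phi\geq w_j\Delta-\beta w_{j-1}\geq\beta w_{j-1}\big(1-2\cdot\ind{\{\Delta<t_{j-1}\}}\big)\enspace.
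\]
Assumption~\ref{ass:margin} gives $\Prob_X\{\Delta<t_{j-1}\}\leq u_{j-1}$, and $2\beta w_{j-1}u_{j-1}=(2\beta)^j$.
Summing over $j$,
\begin{align}
\label{eq:mean}
\Exp Z_f\geq\Phi(f)-\sum_{j=1}^n(2\beta)^j\geq\Phi(f)-\Lambda\enspace.
\end{align}

\emph{The second moment.}
We have $|Z_f|\leq2mw_j\leq2m\Gamma$ on $E_j$, and $Z_f=0$ outside these sets.
For $j\geq1$, the definition of $\Gamma$ gives $w_j^2\pi_j\leq\Gamma w_{j-1}\pi_j$.
For $j=0$, Eqs.~\eqref{eq:margin} and~\eqref{eq:level_zero} give $\Exp[\phi\ind{E_0}]\geq w_0t_0(\pi_0-u_0)$.
As $w_0/t_0\leq w_1\leq\Gamma$, this yields
\[
w_0^2\pi_0\leq w_0+\frac{w_0}{t_0}\Exp[\phi\ind{E_0}]\leq\Gamma\big(1+\Exp[\phi\ind{E_0}]\big)\enspace.
\]
Hence
\begin{align}
\label{eq:second_moment}
\Exp Z_f^2\leq4m^2\Gamma\big(\Phi(f)+1\big)\enspace.
\end{align}

\emph{Conclusion.}
For $f=\hat f_{T^\circ}$ we have $\bar Z_f\leq0$, because $f^*\in\Dict$.
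Write $\hat\Phi=\Phi(\hat f_{T^\circ})$.
Lemma~\ref{lem:bernstein} with Eqs.~\eqref{eq:mean} and~\eqref{eq:second_moment} gives
\[
\hat\Phi-\Lambda\leq\sqrt{8m^2\Gamma\xi(\hat\Phi+1)}+2m\Gamma\xi\leq\frac{\hat\Phi+1}{2}+5m^2\Gamma\xi\enspace.
\]
Since $\Gamma\Edata\xi\leq3\Lambda$, we get $\Edata\hat\Phi\leq2\Lambda+1+30m^2\Lambda\leq31m^2\Lambda$.
The result follows from Eq.~\eqref{eq:error_phi} and $u_0=r_{S-2}$.
\end{proof}

\section*{Proofs of Corollaries~\ref{cor:exponential} and~\ref{cor:loss}}

\begin{proof}[Proof of Corollary~\ref{cor:exponential}]
Apply Proposition~\ref{prop:impostor} with $d=1$ and $p_j=2^{-j-1}$.
Then $p_n^2/p_{n-1}=2^{-S-1}$, all margins are at least $1/(128m^2)$, and $p_0/16=1/32$.
The second claim follows from Eq.~\eqref{eq:oracle_inequality} and $\Efp(f)\leq\Prob_X\{f\neq f^*\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Suppose that $\ell$ exists, and let $F=\ell(W_1,Y)-\ell(W_0,Y)$.
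This function is bounded, as its domain is finite.
Take $p_j=2^{-j-1}$ for $j<n$, and let $p_n\to0$.
Lemma~\ref{lem:cyclic} gives $\int F\,d\bar\Pi=0$.
The measure $|\Pi-\bar\Pi|$ has total mass $\theta p_n$, so $\int F\,d\Pi\to0$.
On the other hand, by Lemma~\ref{lem:arcs} every arc contributes a positive amount to $\int F\,d\Pi$.
Since $n\geq2$, the contribution of the arcs of level $0$ does not depend on $p_n$.
This is a contradiction.
\end{proof}

\end{document}
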